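# Type, cotype and the speed of strongly convergent proximal methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a zero of a maximal monotone operator can be approximated in an infinite dimensional reflexive Banach space. We consider deterministic methods that solve $N$ proximal subproblems with a fixed regularizing function and parameters bounded away from zero. The function is totally convex and bounded on bounded sets, its derivative is onto, and the operator satisfies an error bound with modulus $\omega$. We prove that the best worst-case Bregman distance to the solution closest to the initial iterate has exact order $\omega(1/N)$, whatever the space and the function. An anchored hybrid method, allowing for relative errors, attains this order. In norm, geometry matters. For every such function, the cotype of the space limits the speed of convergence to the closest solution, and its type limits the speed at which the solution set can be approached. For Hölder error bounds in $L^p$ and $W^{m,p}$, powers of the norm attain both limits. In particular, for $1<p<2$, no such function and no such method gives a uniform linear rate on strongly monotone operators.

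## 1 Introduction

Variational inequalities and elliptic equations are often written as monotone inclusions in spaces that are not Hilbertian. Let $B$ be a reflexive real Banach space and $T:B\to\mathcal P(B^*)$ a maximal monotone operator. We consider the problem

$$\text{find } x\in S:=T^{-1}(0). \tag{1}$$

Proximal methods replace (1) by a sequence of subproblems

$$0\in T(x)+\lambda[f'(x)-f'(y)], \tag{2}$$

where $f$ is a convex regularizing function and $\lambda>0$. The proximal point method takes the last iterate as $y$. In Hilbert spaces, with $f=\frac12\|\cdot\|^2$, it converges weakly [23], though not always strongly [10]. Strong convergence can be forced by projecting onto cuts [3, 9, 25] or by anchoring [13]. In particular, Gárciga Otero and Svaiter [9] gave an inexact hybrid method in Banach spaces which converges strongly to the solution $\hat x$ closest to the initial iterate in the Bregman distance. They left its speed unexamined.

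Rates are usually sought under an error bound

$$d(x,S)\le\omega(\|v\|)\qquad\text{whenever } v\in T(x). \tag{3}$$

For linear $\omega$, the Hilbertian proximal point method converges linearly [14, 23]. Under Hölder growth it can be accelerated by anchoring and restarting [20]. For the closest solution, the rates known to us also concern Euclidean or Hilbertian geometry. Pang [19] obtained the rate $k^{-1/2}$ for Haugazeau's method under linear regularity, together with a lower bound in a model of projection algorithms. Rates for Halpern and iteratively regularized methods are given in [2, 7, 24]. In Banach spaces one is free to choose both $f$ and the method, and three questions arise:

1.) How fast can the closest solution be approximated?

2.) Can a good choice of $f$ and of the method recover the linear rate of the Hilbertian theory?

3.) Which properties of $B$ decide the answers?

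We address them for all deterministic methods that solve $N$ subproblems (2), with one function $f$ and with parameters bounded below. The space is infinite dimensional and $f$ is admissible in the sense of Section 2.

In the Bregman distance, the answer to the first question is universal: the optimal error has order $\omega(1/N)$ for every $B$ and every $f$ (Corollary 6.1). For norm errors and $\omega(t)=\ell t^\theta$, $0<\theta\le1$, we prove the following.

| Error | Lower bound, for every admissible $f$ | Attained when |
|---|---|---|
| $\Vert x-\hat x\Vert$ | $N^{-\theta/q}$, if $\ell_q$ is finitely representable in $B$ and $2\le q<\infty$ | $D_f(y,x)\ge M^{-1}\Vert y-x\Vert^q$ |
| $d(x,S)$ | $N^{-\theta/(1-(p-1)\theta)}$, if $\ell_p$ is finitely representable in $B$, $1<p\le2$ and $(p-1)\theta<1$ | $D_f(y,x)\le M\Vert y-x\Vert^p$ |

By the Maurey–Pisier theorem, the first line is governed by the cotype of $B$ and the second by its type. This gives the optimal orders in $L^p$ and Sobolev spaces, and the best exponents in all UMD spaces. It answers the second question negatively whenever the supremal type of $B$ is less than 2. All lower bounds are worst-case bounds: the hard operator depends on $N$ and on the method.

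The lower bounds use a resisting oracle, as in [11, 17]. Lower bounds for Bregman gradient methods appear in [8], where the regularizing function is part of the hard instance. A relation between mirror descent and martingale type appears in [27]. Here $f$ is prescribed and arbitrary. We deal with it by a stabilization theorem from [18], which makes $f$ almost radial on suitable sections of high dimension.

## 2 Preliminaries

Throughout, $B$ is an infinite dimensional reflexive real Banach space and $G(T)$ is the graph of $T$. The $\epsilon$-enlargement of $T$ [5] is

$$T^\epsilon(x)=\{v\in B^*:\langle w-v,z-x\rangle\ge-\epsilon\ \text{ for all }(z,w)\in G(T)\}.$$

Let $f:B\to\mathbb R$ be strictly convex, lower semicontinuous and Gâteaux differentiable. Its Bregman distance and its modulus of total convexity are

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,\qquad \nu_f(x,t)=\inf_{\|y-x\|=t}D_f(y,x).$$

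We have $\nu_f(x,ct)\ge c\,\nu_f(x,t)$ for $c\ge1$, and $f$ is *totally convex* if $\nu_f(x,t)>0$ for all $x$ and all $t>0$ (see [6]). From the definition of $D_f$,

$$D_f(x,y)+D_f(z,y)\ge f(x)+f(z)-2f\big(\tfrac{x+z}2\big). \tag{4}$$

We call $f$ *locally uniformly convex* if, for each $x$, the right side of (4) tends to zero only when $z\to x$ in norm. We use the following assumptions.

**A1:** $f$ is totally convex and bounded on bounded sets.

**A2:** $f'$ is onto.

**A3:** $D_f(y,x)\le M\|y-x\|^s$ for all $x,y$, where $1<s\le2$.

**A4:** $D_f(y,x)\ge M^{-1}\|y-x\|^q$ for all $x,y$, where $2\le q<\infty$.

We call $f$ *admissible* if it satisfies A1 and A2. Then (2) has a unique solution for all $y$ and $\lambda>0$ [4]. The functions used in [9] are admissible when their derivative is onto. Every reflexive space has a locally uniformly convex admissible function, namely the square of an equivalent smooth and locally uniformly convex norm [28].

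Fix $x^0\in B$ and put $\phi=D_f(\cdot,x^0)$. Under A1, $\phi$ has bounded level sets and is Lipschitz on bounded sets. If $S\ne\emptyset$, then $\hat x$ denotes the minimizer of $\phi$ on $S$.

A *modulus* is a nondecreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, such that $\omega(0)=\omega(0^+)=0$ and $\omega(t)/t$ is nonincreasing. Thus

$$\omega(t')\ge\omega(t)\min\{1,t'/t\}\qquad(t>0,\ t'\ge0). \tag{5}$$

Let $\mathcal T_\omega$ be the class of maximal monotone operators which satisfy $S\ne\emptyset$, $\phi(\hat x)\le1$ and (3).

Fix $\lambda>0$. A *call* selects a point $y\in B$ and receives either the solution of (2), with a parameter $\lambda'\ge\lambda$ of its choice, or the set $T(y)$. An *$N$-call method* is a deterministic rule that makes $N$ calls, each depending on the previous answers, and then outputs a point $x\in B$. It may know $f$, $x^0$ and $\omega$, and its other computations are unrestricted. We denote by

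$$E_N^D,\qquad E_N,\qquad E_N^S$$

the infimum over such methods of the supremum over $\mathcal T_\omega$ of $D_f(\hat x,x)$, $\|x-\hat x\|$ and $d(x,S)$, respectively. Exact answers satisfy the usual error criteria, so lower bounds for these quantities also apply to inexact methods.

Recall that $\ell_q$ is *finitely representable* in $B$ if every $\ell_q^n$ embeds in $B$ with distortion arbitrarily close to 1. Let $p_B$ be the supremum of the Rademacher types of $B$, and $q_B$ the infimum of its cotypes. We need two known results.

**Dvoretzky and Maurey–Pisier theorems** ([15, 16]). *The space $\ell_2$ is finitely representable in every infinite dimensional Banach space. Moreover, $\ell_{q_B}$ and all $\ell_p$ with $p_B\le p\le2$ are finitely represent able in $B$.*

**Stabilization principle** ([18, Second Stabilization Principle], applied to $\ell_q^{m'}$). *Given $q$, $m$ and $K,\eta>0$, there is $m'$ with the following property. Every $K$-Lipschitz real function on the unit sphere of $\ell_q^{m'}$ has oscillation less than $\eta$ on the unit sphere of some $m$-dimensional block subspace.* Such a subspace is isometric to $\ell_q^m$.

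The upper bounds will be expressed through the Tikhonov path. For $\mu>0$, let $z_\mu$ solve $0\in T(z_\mu)+\mu\phi'(z_\mu)$, and put $\Delta(\mu)=\phi(\hat x)-\phi(z_\mu)$.

**Lemma 2.1.** *Let $f$ be admissible and $S\neq\emptyset$. Then $\Delta\ge0$ and $\Delta(\mu)\to0$ as $\mu\to0$. There is $K\ge1$, depending only on $f$ and $x^0$, such that $\Delta\le K^2\omega$ whenever $T\in\mathcal T_\omega$.*

*Proof.* For $(z,w)\in G(T)$, monotonicity and convexity give

$$\langle w,z_\mu-z\rangle\le\mu\langle\phi'(z_\mu),z-z_\mu\rangle\le\mu[\phi(z)-\phi(z_\mu)].$$

The choice $(\hat x,0)$ shows that $\Delta\ge0$, so $\{z_\mu\}$ is bounded. The same inequality and maximality of $T$ show that every weak cluster point of $z_\mu$, as $\mu\to0$, lies in $S$. By weak lower semicontinuity, $\phi(z_\mu)\to\phi(\hat x)$.

Now let $T\in\mathcal T_\omega$. Choose $R$ with $\{\phi\le1\}\subset B[x^0,R]$, and let $K\ge1$ be a Lipschitz constant of $\phi$ on $B[x^0,3R]$. This ball contains a point of $S$ nearest to $z_\mu$, and $\|\phi'(z_\mu)\|\le K$. Hence $\Delta(\mu)\le K\,d(z_\mu,S)\le K\omega(K\mu)\le K^2\omega(\mu)$. ∎

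## 3 The algorithm

The method combines anchoring, as in [13], with a hybrid extragradient step and a relative error criterion of the kind introduced in [12, 26]. It requires an admissible $f$ and does not use $\omega$.

**Algorithm A:**

1. Take $x^0\in B$ and $\tau_0=0$.

2. For $k\ge1$, choose $\lambda_k>0$ and let $\tau_k$ be the positive root of
$$\tau^3-\lambda_k^{-1}\tau^2=\tau_{k-1}^3. \tag{6}$$
Put $\beta_k=(\lambda_k\tau_k)^{-1}$ and define $y^k$ by $f'(y^k)=\beta_kf'(x^0)+(1-\beta_k)f'(x^{k-1})$.

3. Find $\epsilon_k\ge0$, $\tilde x^k$, $v^k$ and $x^k$ such that
$$v^k\in T^{\epsilon_k}(\tilde x^k),\qquad f'(x^k)=f'(y^k)-\lambda_k^{-1}v^k, \tag{7}$$
$$D_f(\tilde x^k,x^k)+\lambda_k^{-1}\epsilon_k\le(1-\beta_k)D_f(\tilde x^k,x^{k-1}). \tag{8}$$

Since $\beta_1=1$, the first step is exact. No condition other than (8) is imposed on the errors. We write

$$\Lambda_k=\sum_{j=1}^k\lambda_j^{-1},\qquad a_j=\tau_j^3-\tau_{j-1}^3,\qquad \bar x^k=\frac{\sum_{j=1}^ka_j\tau_j\tilde x^j}{\sum_{j=1}^k a_j\tau_j}.$$

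**Proposition 3.1.** *The algorithm is well defined, and each iteration can be carried out with one call. Moreover,*

$$1-\beta_k=\frac{\tau_{k-1}^3}{\tau_k^3},\qquad \frac{\Lambda_k}3\le\tau_k\le\Lambda_k,\qquad\sum_{j=1}^ka_j\tau_j\ge\frac34\tau_k^4. \tag{9}$$

*Proof.* Equation (6) has a unique positive root, which exceeds $\tau_{k-1}$. The exact solution $x^k=\tilde x^k$ of (2), with data $(y^k,\lambda_k)$, satisfies (7)–(8) with $\epsilon_k=0$. The first identity in (9) is (6). Since $\lambda_k^{-1}=(\tau_k^3-\tau_{k-1}^3)/\tau_k^2$ lies between $\tau_k-\tau_{k-1}$ and $3(\tau_k-\tau_{k-1})$, the second assertion follows. Finally, $a_j\tau_j\ge\int_{\tau_{j-1}}^{\tau_j}3t^3\,dt$. ∎

## 4 Convergence analysis

In this section $f$ is admissible and the sequences are generated by Algorithm A.

**Lemma 4.1.** *For every $(z,w)\in G(T)$ and $k\ge1$,*

$$\tau_k^3D_f(z,x^k)\le\sum_{j=1}^ka_j\big[\phi(z)-\phi(\tilde x^j)+\tau_j\langle w,z-\tilde x^j\rangle\big], \tag{10}$$

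$$\langle w,\bar x^k-z\rangle\le4\phi(z)/\Lambda_k. \tag{11}$$

*If $S\ne\emptyset$, then $\phi(\bar x^k)\le\frac43\phi(\hat x)$.*

*Proof.* The difference $D_f(z,x)-D_f(\tilde x^j,x)=f(z)-f(\tilde x^j)-\langle f'(x),z-\tilde x^j\rangle$ is affine in $f'(x)$. Hence (7) gives

$$\begin{aligned}D_f(z,x^j)-D_f(\tilde x^j,x^j)={}&\beta_j[\phi(z)-\phi(\tilde x^j)]+(1-\beta_j)[D_f(z,x^{j-1})-D_f(\tilde x^j,x^{j-1})]\\&+\lambda_j^{-1}\langle v^j,z-\tilde x^j\rangle.\end{aligned}$$

Using $\langle v^j,z-\tilde x^j\rangle\le\langle w,z-\tilde x^j\rangle+\epsilon_j$ and (8), we get

$$D_f(z,x^j)\le(1-\beta_j)D_f(z,x^{j-1})+\beta_j\big[\phi(z)-\phi(\tilde x^j)+\tau_j\langle w,z-\tilde x^j\rangle\big].$$

Multiply by $\tau_j^3$ and sum to obtain (10). Inequality (11) follows from (9), (10) and $\phi\ge0$. With $(z,w)=(\hat x,0)$, (10) gives $\sum_ja_j\phi(\tilde x^j)\le\tau_k^3\phi(\hat x)$. Convexity of $\phi$ and (9) then give the last assertion. ∎

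If $S=\emptyset$ and $\Lambda_k\to\infty$, then $\|\bar x^k\|\to\infty$, because by (11) any weak cluster point of $\{\bar x^k\}$ would be a zero. The next estimate treats the solvable case. Its constants depend neither on $B$ nor on $f$.

**Proposition 4.2.** *Assume $S\ne\emptyset$ and put $\Delta_k=\Delta(2/\tau_k)$. Then*

$$D_f(\hat x,x^k)\le\Delta_k+\frac2{\tau_k^2}\sum_{j=1}^{k-1}(\tau_{j+1}-\tau_j)\tau_j\Delta_j. \tag{12}$$

*Proof.* Put $\delta_j=\phi(\hat x)-\phi(\tilde x^j)$ and

$$P_k=\sum_{j=1}^ka_j\delta_j,\qquad Q_k=\sum_{j=1}^ka_j(\tau_k-\tau_j)\delta_j.$$

By (10), $0\le\tau_k^3D_f(\hat x,x^k)\le P_k$. Also $Q_1=0$ and $Q_{k+1}=Q_k+(\tau_{k+1}-\tau_k)P_k$, so $Q_k\ge0$.

Apply (10) with $\mu=2/\tau_k$, $z=z_\mu$ and $w=-\mu\phi'(z_\mu)$. Convexity gives $\langle w,z-\tilde x^j\rangle\le\mu[\phi(\tilde x^j)-\phi(z)]$, and therefore

$$0\le\sum_{j=1}^ka_j\Big(1-\frac{2\tau_j}{\tau_k}\Big)(\delta_j-\Delta_k)\le\frac{2Q_k}{\tau_k}-P_k+\tau_k^3\Delta_k. \tag{13}$$

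Insert this bound for $P_k$ in the recursion for $Q_k$. Since $1+2(\tau_{k+1}-\tau_k)/\tau_k\le(\tau_{k+1}/\tau_k)^2$, we obtain

$$\frac{Q_{k+1}}{\tau_{k+1}^2}\le\frac{Q_k}{\tau_k^2}+(\tau_{k+1}-\tau_k)\tau_k\Delta_k.$$

Summing these inequalities and using (13) once more proves (12). ∎

### 4.1 Strong convergence to the closest solution

**Theorem 4.3.** *Let $f$ be admissible and $S\ne\emptyset$.*

*a) If $\Lambda_k\to\infty$, then $D_f(\hat x,x^k)\to0$. If $f$ is also locally uniformly convex, then $x^k\to\hat x$ strongly.*

*b) If $T\in\mathcal T_\omega$, then $D_f(\hat x,x^k)\le18K^2\omega(1/\Lambda_k)$ for all $k\ge1$, with $K$ as in Lemma 2.1.*

*c) If $T\in\mathcal T_\omega$ and A4 holds, then $\|x^k-\hat x\|\le[18MK^2\omega(1/\Lambda_k)]^{1/q}$.*

*Proof.* In (12), the weights in the sum add up to at most 1, and each fixed weight tends to zero as $\tau_k\to\infty$. Since $\Delta_j\to0$, we get $D_f(\hat x,x^k)\to0$. Strong convergence follows from (4) with $x=\hat x$ and $y=z=x^k$.

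For b), note that $\tau_j\omega(2/\tau_j)\le\tau_k\omega(2/\tau_k)$ when $j\le k$. Thus (12) gives $D_f(\hat x,x^k)\le3K^2\omega(2/\tau_k)$, and (5) and (9) finish the proof. Item c) follows from b). ∎

### 4.2 Approaching the solution set

When any solution is acceptable, we restart the algorithm, as in [20], here from the averaged point.

**Lemma 4.4.** *Assume A3, $S\neq\emptyset$ and (3). If $\delta>0$, $d(x^0,S)\le\delta$ and $0<\gamma\le1$, then*

$$d(\bar x^k,S)\le\gamma\delta+\omega\Big(\frac{24M\delta^{s-1}}{\gamma\Lambda_k}\Big). \tag{14}$$

*Proof.* By A3, $\phi(z)+\phi(2x-z)\le2\phi(x)+2M\|z-x\|^s$. Consequently

$$\phi(\hat x)\le M\delta^s,\qquad \phi(z)\le2\phi(x)+2M\|z-x\|^s\quad(x,z\in B). \tag{15}$$

Let $J$ be the normalized duality mapping and $\kappa=24M\delta^{s-2}/(\gamma^2\Lambda_k)$. The operator $T+\kappa J(\cdot-\bar x^k)$ is maximal monotone and coercive, hence onto [22]. So there is $(z,w)\in G(T)$ with $w\in\kappa J(\bar x^k-z)$.

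Put $\rho=\|z-\bar x^k\|$. Lemma 4.1 and (15) give

$$\kappa\rho^2=\langle w,\bar x^k-z\rangle\le\frac{12M}{\Lambda_k}(\delta^s+\rho^s).$$

This forces $\rho\le\gamma\delta$, since otherwise $\delta^s+\rho^s<2\delta^s(\rho/\gamma\delta)^2$. Hence $\|w\|\le\kappa\gamma\delta$, and (14) follows from $d(\bar x^k,S)\le\rho+\omega(\|w\|)$. ∎

Set $z^0=x^0$. Let $z^{n+1}$ be the averaged point obtained from $m_n$ iterations of Algorithm A, started at $z^n$, with $\lambda_k=\lambda$.

**Theorem 4.5.** *Let $f$ be admissible and satisfy A3. Let $\omega(t)=\ell t^\theta$ with $0<\theta\le1$, and let $T\in\mathcal T_\omega$.*

*a) If $(s-1)\theta<1$ and $m_n=2^n$, then $d(z^n,S)\le C2^{-n\alpha}$, where $\alpha=\theta/(1-(s-1)\theta)$ and $C$ does not depend on $T$ or $n$. Thus $E_N^S=O(N^{-\alpha})$.*

*b) If $s=2$, $\theta=1$ and $m_n=\lceil384M\ell\lambda\rceil$, then $d(z^n,S)\le2^{-n}d(x^0,S)$.*

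*Proof.* For a), take $\gamma=2^{-\alpha-1}$. Choose $C$ so large that $\{\phi\le1\}\subset B[x^0,C]$ and

$$\ell(24M\lambda/\gamma)^\theta C^{(s-1)\theta}\le\gamma C.$$

Since $(s-1)\theta\alpha+\theta=\alpha$, inequality (14) with $\delta=C2^{-n\alpha}$ gives $d(z^{n+1},S)\le2\gamma\delta=C2^{-(n+1)\alpha}$. Computing $z^n$ takes $2^n-1$ calls. For b), use (14) with $\gamma=1/4$. ∎

**Remark 4.6.** Assumption A3 was used only through (15). These inequalities hold with $s=2$ and $M=1/2$ for $f=\frac12\|\cdot-x^0\|^2$. So, for a smooth and locally uniformly convex norm, the linear rate in b) holds if $f$ is recentered at each $z^n$. The obstruction to a linear rate proved below comes from keeping $f$ fixed.

## 5 Lower bounds

Let $f$ be admissible, and fix $r>0$ such that $\phi\le1$ on $B[x^0,3r]$. We consider pairs $(p,q)$ such that either $1<p=q\le2$ or $p=2\le q<\infty$. We assume that $\ell_q$ is finitely representable in $B$. Put

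$$c_0=\nu_f(x^0,r/4)/q,\qquad c_1=4^{p-q}c_0.$$

Let $X_n$ be $\mathbb R^{2n+1}$, with unit vectors $e_0,\dots,e_{2n}$ and norm given by

$$|u|^q=\Big(\sum_{i=0}^n|u_i|^p\Big)^{q/p}+\sum_{i=n+1}^{2n}|u_i|^q.$$

**Lemma 5.1.** *For all $n$ and $\varepsilon>0$ there is a linear map $A:X_n\to B$, with $r|u|\le\|Au\|\le3r|u|$, such that $\Phi(u)=\phi(x^0+Au)$ satisfies*

$$|\Phi(u)-\Phi(\tilde u)|\le\varepsilon\quad\text{if } |\tilde u|=|u|\le1, \tag{16}$$

$$\Phi(u)-\Phi(\tilde u)\ge c_0(|u|^q-|\tilde u|^q)-\varepsilon\quad\text{if }\tfrac14\le|\tilde u|\le|u|\le1. \tag{17}$$

*Proof.* Let $0<\eta\le1/2$. There are $m$ and a linear map $A_0:X_n\to\ell_q^m$ with $|u|\le\|A_0u\|_q\le(1+\eta)|u|$. This is trivial if $p=q$, and follows from Dvoretzky's theorem if $p=2$. For any $m'$ there is a linear map $A_1:\ell_q^{m'}\to B$ with $r\|a\|_q\le\|A_1a\|\le2r\|a\|_q$.

Consider the functions $a\mapsto\phi(x^0+\rho A_1a)$, where $\rho$ runs through a finite $\eta$-net of $[0,3/2]$. They have a common Lipschitz constant on the unit sphere, independent of $m'$ and $\eta$. Take $m'$ large and apply the stabilization principle to them one after another. We obtain an isometry $A_2:\ell_q^m\to\ell_q^{m'}$ such that each of them has oscillation less than $\eta$ on the unit sphere of its range.

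Let $A=A_1A_2A_0$. Since $\phi$ is Lipschitz on $B[x^0,3r]$, the left side of (16) is at most a fixed multiple of $\eta$. This proves (16) for small $\eta$.

For (17), put $u^\circ=(|\tilde u|/|u|)u$. As $\Phi$ is convex and $\Phi(0)=0$,

$$\Phi(u)-\Phi(u^\circ)\ge\frac{|u|-|\tilde u|}{|\tilde u|}\Phi(u^\circ)\ge\nu_f(x^0,r/4)(|u|-|\tilde u|)\ge c_0(|u|^q-|\tilde u|^q).$$

Now apply (16) to $u^\circ$ and $\tilde u$. ∎

A maximal monotone operator $F$ on $X_n$ defines an operator on $B$ by

$$T(x^0+Au)=\{v\in B^*:A^*v\in F(u)\}, \tag{18}$$

with empty values outside $x^0+A(X_n)$. This operator is maximal monotone. Indeed, its values are invariant under addition of functionals vanishing on $A(X_n)$. Hence a pair monotonically related to it has the form $(x^0+Au,v)$. Since $A^*$ is onto, maximality of $F$ then gives $A^*v\in F(u)$.

For the operator (18), subproblem (2) with parameter $\lambda'$ becomes

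$$0\in F(u)+\lambda'[\Phi'(u)-\xi],\qquad\xi=A^*[f'(y)-f'(x^0)]. \tag{19}$$

We next build monotone operators from ordered lists of constraints, so that earlier constraints can conceal later ones. This is a piecewise linear counterpart of the shift operators used for lower bounds in [20]. Given affine functions $h_0,h_1,\dots$ on $X_n$, put $g_{-1}=0$ and

$$m_j=2\max\{h_j-g_{j-1},0\},\qquad g_j=g_{j-1}+m_j,\qquad C_k(u)=\sum_{j=0}^km_j(u)h_j'.$$

**Lemma 5.2.** *The map $C_k$ is continuous and monotone. Moreover,*

$$g_j\ge h_j+\tfrac12m_j,\qquad\sum_{j=0}^km_j=g_k,\qquad\sum_{j=0}^km_jh_j=\tfrac12g_k^2. \tag{20}$$

*Proof.* Put $\bar g_j=(g_{j-1}+g_j)/2$. Then $h_j\le\bar g_j$, with equality when $m_j>0$. This gives (20). Let $[\,\cdot\,]$ denote the difference of the values at two points $u$ and $\tilde u$. The same complementarity gives $[m_j][h_j-\bar g_j]\ge0$, and hence

$$\langle[C_k],u-\tilde u\rangle=\sum_j[m_j][h_j]\ge\sum_j[m_j][\bar g_j]=\tfrac12[g_k]^2\ge0.\qquad∎$$

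Fix $N\ge1$ and positive numbers $L,\Theta,\Theta_*,\kappa$. Put $\eta=L/(N+1)$ and $L_j=2L-j\eta$. Let $\Theta_j=\Theta$ for $j\le N$, and $\Theta_{N+1}=\Theta_*$. Our constraints are

$$h_0(u)=\tfrac12-u_0,\qquad h_j(u)=h_0(u)+L_j+\Theta_j\sigma_ju_{i_j}\quad(1\le j\le N+1). \tag{21}$$

Here $\sigma_j=\pm1$, the indices $i_1,\dots,i_N\in\{1,\dots,n\}$ are distinct, and $i_{N+1}>n$. All these functions vanish at

$$w=\tfrac12e_0-\sum_{j=1}^{N+1}\sigma_j\frac{L_j}{\Theta_j}e_{i_j}.$$

Let $\Psi$ be a closed proper convex function whose domain $U$ is a compact subset of $\{|u|\le1,\ u_0\ge\frac14\}$. Assume that $\Psi$ does not increase when one of $u_1,\dots,u_n$ is replaced by zero. The operators

$$F_j=\kappa(C_j+\partial\Psi)$$

are maximal monotone. Let $T^+$ and $T^-$ be given by (18), with $F=F_{N+1}$ and with $\sigma_{N+1}=+1$ and $-1$, respectively. Their domains lie in $\{\phi\le1\}$.

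**Proposition 5.3.** *Assume that*

$$8\kappa\Theta^pL^{2-p}\le c_1\lambda. \tag{22}$$

*Let $n>N[1+(2\Theta/\eta)^p+(2\Theta_*/\eta)^q]$, and take $A$ from Lemma 5.1 with $\varepsilon\le\frac{c_1}2(\eta/2\Theta)^p$. For every $N$-call method, the indices and the signs $\sigma_1,\dots,\sigma_N$ can be chosen so that the method receives the same answers from $T^+$ and $T^-$.*

*Proof.* We construct $i_j$, $\sigma_j$ and points $u^j\in U$ inductively, answering the $j$-th call with $F_j$. At each step, including step $N+1$, choose an unused index $i_j$ in the prescribed range such that

$$\Theta_j|u^l_{i_j}|\le\eta/2\qquad(l<j). \tag{23}$$

This is possible by the choice of $n$, because $|u^l|\le1$. For $j\le N$ we shall ensure that

$$g_j(u^j)\ge h_0(u^j)+L_j-\eta/2. \tag{24}$$

Suppose first that the $j$-th call asks for the value of the operator at $x^0+Au$, with $u\in U$. Put $u^j=u$ and choose $\sigma_j$ with $\sigma_ju_{i_j}\ge0$. Then (24) follows from (20). If the call asks for the value at any other point, the answer is empty for all our operators, and we proceed in the same way with an arbitrary $u\in U$.

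Suppose now that the call is a subproblem (19). Choose $\sigma_j$ with $\sigma_j\xi_{i_j}\ge0$, and let $u=u^j$ solve (19) for $F=F_j$. Then $u$ minimizes the convex function

$$\kappa\Big[\sum_{l=0}^jm_l(u)h_l(\cdot)+\Psi(\cdot)\Big]+\lambda'\big[\Phi(\cdot)-\langle\xi,\cdot\rangle\big]. \tag{25}$$

Put $a=-\Theta\sigma_ju_{i_j}$. By (20), $g_j(u)\ge h_0(u)+L_j-a+m_j(u)/2$. So if (24) fails, then

$$a>\tfrac12m_j(u)+\tfrac12\eta. \tag{26}$$

Let $\tilde u$ be obtained from $u$ by setting coordinate $i_j$ to zero. This increases $h_j$ by $a$ and leaves the earlier constraints unchanged. It does not increase $\Psi$ or $-\langle\xi,\cdot\rangle$. Comparing the values of (25), we get

$$\lambda'[\Phi(u)-\Phi(\tilde u)]\le\kappa\,m_j(u)\,a.$$

On the other hand, $u_0\ge1/4$ implies $|u|^q-|\tilde u|^q\ge4^{p-q}|u_{i_j}|^p$. By (17), (26) and the choice of $\varepsilon$,

$$\Phi(u)-\Phi(\tilde u)\ge\tfrac12c_1(a/\Theta)^p>0.$$

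Thus $m_j(u)>0$. Hence $h_j(u)>g_{j-1}(u)\ge h_0(u)$, which gives $a<2L$. Since $m_j(u)<2a$ and $\lambda'\ge\lambda$, we conclude that

$$c_1\lambda<4\kappa\Theta^pa^{2-p}\le8\kappa\Theta^pL^{2-p}.$$

This contradicts (22), and (24) is proved.

Finally, let $l>j$. Whatever the sign $\sigma_l$, inequalities (23) and (24) give

$$h_l(u^j)\le h_0(u^j)+L_j-\eta+\eta/2\le g_j(u^j).$$

Therefore $m_l(u^j)=0$ for all $l>j$, and $F_{N+1}(u^j)=F_j(u^j)$. The subproblems have unique solutions, so both $T^+$ and $T^-$ produce the answers we have given. ∎

### 5.1 The closest solution

**Theorem 5.4.** *Let $f$ be admissible, and let $\ell_q$ be finitely representable in $B$, with $2\le q<\infty$. There is $c>0$, depending only on $f$, $x^0$ and $q$, such that for every modulus $\omega$,*

$$E_N^D\ge c\,\omega(\lambda/N),\qquad E_N\ge c\,\omega(\lambda/N)^{1/q}\qquad\text{whenever }\omega(\lambda/N)\le c.$$

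*Proof.* Take $p=2$ and $c_2=\min\{1,c_1/(154r)\}$. Set

$$t=\frac{c_2\lambda}N,\quad L=\frac{\omega(t)}{15r},\quad\kappa=\frac{9r^2t}{\omega(t)},\quad\Theta^2=32NL,\quad b=(2^{-q-1}L)^{1/q},\quad\Theta_*=\frac Lb.$$

Then (22) holds, and $c_2\omega(\lambda/N)\le15rL\le\omega(\lambda/N)$. For small $c$ we have $L\le1/16$ and $\sqrt{L/8}+b\le1/4$. Let $\Psi$ be the indicator function of

$$U=\Big\{u:\ \tfrac12-L\le u_0\le\tfrac34,\quad|u-u_0e_0|\le\tfrac14,\quad\Theta\max_{1\le i\le n}|u_i|\le2L,\quad\Theta_*\max_{i>n}|u_i|\le2L\Big\}.$$

Apply Proposition 5.3, requiring also $3\varepsilon\le c_0(b/2)^q$. The squares of $w_1,\dots,w_n$ add up to at most $L/8$. Hence $w\in U$ and

$$|w|^q\le(\tfrac12+\tfrac L8)^q+2^{-q-1}L\le(\tfrac12+\tfrac L4)^q. \tag{27}$$

We first check that $T^\pm\in\mathcal T_\omega$. Fix the last sign, and put

$$H=\max\{0,h_0,\dots,h_{N+1}\},\qquad Z=\{u\in U:H(u)=0\}.$$

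Then $w\in Z$, and every point of $Z$ is a zero of $F_{N+1}$. Let $u\in U$ with $H(u)>0$. We have $H(u)\le h_0(u)+4L\le5L$, so $u_0+H(u)\le\frac34$. It follows that $u+H(u)e_0\in Z$.

In particular, every normal vector to $U$ at $u$ has a nonpositive coordinate of index 0. By (20), every $v\in T^\pm(x^0+Au)$ therefore satisfies

$$\langle v,Ae_0\rangle\le-\kappa g_{N+1}(u)\le-\kappa H(u).$$

Thus $S=x^0+A(Z)$ and $\kappa H(u)\le3r\|v\|$. Using (5),

$$d(x^0+Au,S)\le3rH(u)\le\min\{15rL,\ 9r^2\|v\|/\kappa\}=\omega(t)\min\{1,\|v\|/t\}\le\omega(\|v\|).$$

Next, let $\hat u$ minimize $\Phi$ on $Z$. If $\hat u_0\ge\frac12+\frac L2$, then (27) gives $|\hat u|^q-|w|^q\ge2^{-q}L$. By (17) this implies $\Phi(\hat u)>\Phi(w)$, which is impossible. So $h_0(\hat u)>-L/2$, and the constraint $h_{N+1}(\hat u)\le0$ yields

$$\sigma_{N+1}\hat u_{i_{N+1}}\le-b/2.$$

Hence the minimizers $\hat u^+$ and $\hat u^-$ for the two signs differ by at least $b$ in coordinate $i_{N+1}$. The corresponding closest solutions $\hat x^\pm$ satisfy $\|\hat x^+-\hat x^-\|\ge rb$. The method has the same output $x$ for both operators, so $E_N\ge rb/2$.

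It remains to bound the Bregman error. Let $\bar u$ be the midpoint of $\hat u^+$ and $\hat u^-$. Apply Clarkson's inequality in coordinate $i_{N+1}$, and convexity to the remaining terms of $|\cdot|^q$. We get

$$|\bar u|^q\le\max\{|\hat u^+|^q,|\hat u^-|^q\}-(b/2)^q.$$

By (17), one of the values $\Phi(\hat u^\pm)$ exceeds $\Phi(\bar u)$ by at least $c_0(b/2)^q-\varepsilon$. These two values differ by at most $\varepsilon$, by (16), since changing the sign of coordinate $i_{N+1}$ is an isometry that exchanges the two sets $Z$. Now (4) gives

$$D_f(\hat x^+,x)+D_f(\hat x^-,x)\ge\Phi(\hat u^+)+\Phi(\hat u^-)-2\Phi(\bar u)\ge c_0(b/2)^q.$$

Thus $E_N^D\ge c_02^{-2q-2}L$. Both assertions follow from $15rL\ge c_2\omega(\lambda/N)$. ∎

### 5.2 The solution set

**Theorem 5.5.** *Let $f$ be admissible, and let $\ell_p$ be finitely representable in $B$, with $1<p\le2$. There is $c>0$, depending only on $f$, $x^0$ and $p$, with the following property. If $\omega$ is a modulus and $t>0$ satisfies*

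$$\omega(t)\le c,\qquad Nt\le c\lambda\,\omega(t)^{p-1}, \tag{28}$$

*then $E_N^S\ge\omega(t)/36$. This bound already holds on the operators of $\mathcal T_\omega$ that are strongly monotone with constant $t/\omega(t)$.*

*In particular, if $\omega(t)=\ell t^\theta$ with $0<\theta\le1$ and $(p-1)\theta<1$, there is $c'>0$ such that $E_N^S\ge c'N^{-\theta/(1-(p-1)\theta)}$ for all large $N$.*

*Proof.* Take $q=p$, so that $|\cdot|$ is the $\ell_p$ norm. Set

$$L=\frac{\omega(t)}{18r},\qquad\kappa=\frac{324r^2t}{(p-1)\omega(t)},\qquad\Theta=N^{1/p},\qquad\Theta_*=1.$$

Then $8\kappa\Theta^pL^{2-p}=144rNtL^{1-p}/(p-1)$. So, for small $c$, (28) implies both (22) and $L\le1/6$. Let

$$U=\{u:u_0=\tfrac12,\ |u-\tfrac12e_0|\le3L\},$$

and let $\Psi(u)=\frac1{72}|u-\frac12e_0|^2$ on $U$ and $+\infty$ elsewhere. Apply Proposition 5.3.

The gradient of $\frac12\|\cdot\|_p^2$ is strongly monotone with constant $p-1$ [1]. Hence $F_{N+1}$ is strongly monotone with constant $\kappa(p-1)/36$, and $T^\pm$ is strongly monotone with constant

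$$\frac{\kappa(p-1)}{324r^2}=\frac t{\omega(t)}.$$

The domain of $T^\pm$ has diameter at most $18rL=\omega(t)$. Thus $T^\pm$ has a unique zero $x^\pm=x^0+Au^\pm$, and

$$\|x-x^\pm\|\le\omega(t)\min\{1,\|v\|/t\}\le\omega(\|v\|)\qquad\text{for } v\in T^\pm(x).$$

So $T^\pm\in\mathcal T_\omega$.

We have $w\in U$ and $\Psi(w)\le L^2/8$. The zero $u^\pm$ minimizes $\sum_jm_j(u^\pm)h_j(\cdot)+\Psi(\cdot)$. Comparison with $w$, together with (20), gives

$$\tfrac12g_{N+1}(u^\pm)^2\le\Psi(w)\le L^2/8.$$

Therefore $h_{N+1}(u^\pm)\le L/2$, that is, $\pm u^\pm_{i_{N+1}}\le-L/2$. It follows that $\|x^+-x^-\|\ge rL$. The common output is at distance at least $rL/2=\omega(t)/36$ from one of the two zeroes.

For the last assertion, choose $t$ with $t^{1-(p-1)\theta}=c\lambda\ell^{p-1}/N$. ∎

## 6 Optimal rates

Theorem 4.3 with $\lambda_k=\lambda$, and Theorem 5.4 with $q=2$, settle the problem in the Bregman distance.

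**Corollary 6.1.** *Let $B$ be any infinite dimensional reflexive space, $f$ any admissible function and $x^0\in B$. There are $c,C>0$, depending only on $f$ and $x^0$, such that for every modulus $\omega$,*

$$c\,\omega(\lambda/N)\le E_N^D\le C\,\omega(\lambda/N)\qquad\text{whenever }\omega(\lambda/N)\le c.$$

*Algorithm A attains the upper bound for all moduli simultaneously.*

For the rest of the section, $\omega(t)=\ell t^\theta$ with $0<\theta\le1$. Taking $\theta=1$ in Theorem 5.5, and using the Maurey–Pisier theorem, we obtain the failure of the linear rate.

**Corollary 6.2.** *Assume $p_B<2$, and let $p\in(1,2)$ with $p\ge p_B$. For every admissible $f$ and every $\ell>0$ there is $c'>0$ with the following property. For all large $N$, every $N$-call method has norm error at least $c'N^{-1/(2-p)}$ on some maximal monotone operator that is strongly monotone with constant $1/\ell$ and whose zero lies in $\{\phi\le1\}$.*

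In the spaces that motivated [9], the upper and lower bounds agree.

**Corollary 6.3.** *Let $1<p<\infty$, and let $B$ be a closed subspace of an $L^p$ space which contains $\ell_p$ isometrically, such as $\ell_p$, $L^p(\Omega)$ or $W^{m,p}(\Omega)$. Put $s=\min\{p,2\}$ and $q=\max\{p,2\}$.*

*a) For $f=\frac1q\|\cdot\|^q$, the error $E_N$ has exact order $N^{-\theta/q}$. No admissible function gives a smaller order.*

*b) If $(s-1)\theta<1$, then for $f=\frac1s\|\cdot\|^s$ the error $E_N^S$ has exact order $N^{-\theta/(1-(s-1)\theta)}$. No admissible function gives a smaller order.*

*c) Some admissible function makes $E_N^S$ decrease geometrically if and only if $\theta=1$ and $p\ge2$.*

*Proof.* The norm is uniformly convex of power type $q$ and uniformly smooth of power type $s$. So the two functions are admissible and satisfy A4 and A3, respectively [29]. Both $\ell_s$ and $\ell_q$ are finitely representable in $B$. Apply Theorems 4.3, 4.5, 5.4 and 5.5. ∎

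**Corollary 6.4.** *Let $B$ be an infinite dimensional UMD space. The supremum of the numbers $\alpha$ such that $E_N=O(N^{-\alpha})$ for some admissible $f$ is $\theta/q_B$. The corresponding supremum for $E_N^S$ is $\theta/(1-(p_B-1)\theta)$, read as $+\infty$ when the denominator vanishes.*

*Proof.* Here $p_B>1$ and $q_B<\infty$. By Theorems 5.4 and 5.5, the suprema do not exceed the stated values.

In a UMD space, type and cotype imply the corresponding martingale type and cotype. Hence, for $1<s<p_B$ and $q>q_B$, there is an equivalent norm $\|\cdot\|_1$ that is uniformly smooth of power type $s$, and an equivalent norm $\|\cdot\|_2$ that is uniformly convex of power type $q$ [21].

We combine them by Asplund averaging. The infimal convolutions $f_n$ of $n\|\cdot\|_1^s$ and $\|\cdot\|_2^s$ satisfy A3, with constants depending on $n$. They converge to $\|\cdot\|_2^s$ uniformly on bounded sets. For positive weights $b_n$ decreasing fast enough, $\sum_nb_nf_n$ therefore satisfies A3 and is the $s$-th power of an equivalent uniformly convex norm. In particular, it is admissible.

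The same construction in $B^*$ gives, by duality, an equivalent uniformly smooth norm on $B$ whose $q$-th power is admissible and satisfies A4. Apply Theorems 4.3 and 4.5, and let $s\uparrow p_B$ and $q\downarrow q_B$. ∎

In spaces whose martingale type or cotype indices differ from $p_B$ or $q_B$, our norm estimates leave a gap, and we do not know the optimal exponents. Corollary 6.1 is not affected by this gap.
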